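# Optimal Sample Size and Dimension for Kernel Embeddings of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernels built from the Jensen-Shannon, Hellinger and total variation distances are natural tools for learning on distributions. Sutherland, Oliva, Póczos and Schneider approximated them by inner products of $D$ random features, computed separately from $n$ samples of each density. For $\beta$-smooth densities on $[0,1]^\ell$, their error bound is at best of order $n^{-\beta/(4\beta+2\ell)}+D^{-1/2}$. We determine how small this error can be made. For a class of kernels including Jensen-Shannon and Hellinger, and for every $\beta>0$, the minimax root mean square error over all embeddings is of order

$$n^{-1/2}+n^{-\frac{4\beta}{4\beta+\ell}}+\big(n\sqrt D\big)^{-\frac{2\beta}{2\beta+\ell}}+D^{-\frac12-\frac{2\beta}{\ell}+o(1)} .$$

Separately computed features can therefore match the rate of the best estimator that sees both samples, and can converge in $D$ faster than Monte Carlo. We also find the optimal exponents of $n$ and $D$ for total variation.

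## Introduction

When each training instance is a set of samples from a distribution, a kernel method must compare sets. With $N$ instances, estimating a divergence for every pair costs at least $N^2$ operations, and the resulting matrix need not be positive semidefinite. An embedding removes both difficulties. Each sample set $\chi_p$ is mapped once to a vector $z(\chi_p)\in\mathbb R^D$, and the kernel $K(p,q)$ is replaced by $z(\chi_p)^{\mathsf T}z(\chi_q)$.

Sutherland et al. (2016) built such an embedding for generalized RBF kernels based on *homogeneous density distances* (HDDs). Their theorem bounds the error for Hölder densities that are bounded above and below. Even with unlimited effort spent on the intermediate approximations, the error it guarantees at fixed confidence is no smaller than order $n^{-\beta/(4\beta+2\ell)}+D^{-1/2}$. Pairwise estimators of the Hellinger distance converge far faster in $n$. It is natural to ask how much of this gap is the price of using an embedding.

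This work answers that question, jointly in $n$ and $D$, with a new embedding and with lower bounds that apply to all embeddings. For the Jensen-Shannon and Hellinger kernels there are three conclusions. With enough features, nothing is lost in the sample rate, at any smoothness. With enough samples, the error is $D^{-1/2-2\beta/\ell+o(1)}$. For rough densities there is an intermediate regime in which accuracy is governed by the product $n\sqrt D$. We also show that for $\beta<\ell/2$ the original features cannot reach the optimal rate under any choice of their parameters.

## Related Work

We draw on work about divergence estimation, explicit feature maps, and lower bounds for constrained inference.

**Learning on distributions.** Scalable features are available for $L_2$ kernels (Oliva et al. 2014) and for mean embeddings (recently, Wang, Liu, and Ding 2026). For HDD kernels on continuous densities, the closest result is that of Sutherland et al. (2016).

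Without the embedding constraint, the rate $n^{-1/2}+n^{-4\beta/(4\beta+\ell)}$ is classical for smooth integral functionals of one density (Birgé and Massart 1995; Laurent 1996; Kerkyacharian and Picard 1996). For functionals $\int p^aq^b$, Krishnamurthy et al. (2014) prove this lower bound and the upper bound $n^{-1/2}+n^{-3\beta/(2\beta+\ell)}$. They suggest that a cubic correction would close the gap. We do not claim the pairwise rate as new. Expanding about a pilot estimate, and estimating the quadratic and cubic terms at different resolutions, are ideas from this literature; see also Robins et al. (2008). We apply them to an entire feature vector, with resolutions that vary along its coordinates.

**Approximate embeddings.** Random Fourier features (Rahimi and Recht 2007) have error $D^{-1/2}$, which quadrature improves for inputs of fixed finite dimension (Dao, De Sa, and Ré 2017). Maji and Berg (2009), Vedaldi and Zisserman (2012) and Abdullah et al. (2015) embed divergences between known histograms.

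We use the Taylor features of Cotter, Keshet, and Srebro (2011) and the hashing of Weinberger et al. (2009). Treating the leading part exactly and randomizing only the remainder is a familiar device, used for example in Hutch++ (Meyer et al. 2021). Our truncation lemma is an explicit instance of the principle that holomorphic maps nearly preserve Kolmogorov widths (Cohen and DeVore 2016; Li and Zhang 2026).

**Lower bounds.** We use hypercubes of bumps, as in Ingster (1987). Our bound involving $n\sqrt D$ is close in spirit to chi-square contraction (Acharya, Canonne, and Tyagi 2020). A term of the same shape occurs in distributed testing (Szabó, Vuursteen, and van Zanten 2023), where the constraint is on bits. Our features are unrestricted real numbers, so we argue through rank. The total variation sample bound uses the moment matching of Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). We know of no earlier result giving the joint rate in $n$ and $D$ for these kernels.

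## Embedding Divergence Kernels

Let $I=[0,1]^\ell$. The kernels of interest are

$$K(p,q)=\exp\Big(-\frac{d^2(p,q)}{2\sigma^2}\Big),\qquad d^2(p,q)=\int_I\kappa(p(x),q(x))\,dx .$$

Fix $\beta,L>0$ and $0<\rho_*<1<\rho^*$. Let $\mathcal P$ be the set of densities on $I$ with $\rho_*\le p\le\rho^*$ and $\|p-1\|_{C^\beta}\le L$. The Hölder norm controls the derivatives of order less than $\beta$ and the Hölder seminorm of the highest of them. We write $s=\beta/\ell$ and $\gamma=\min(\beta,1)$.

The construction has three steps:

1. We write $K(p,q)=\langle\Phi(p),\Phi(q)\rangle$ for a sequence $\Phi(p)$ whose tail is uniformly small over $\mathcal P$.
2. We estimate the first $T$ coordinates of $\Phi(p)$ from $\chi_p$, obtaining $\hat U_p$.
3. We keep the leading coordinates of $\hat U_p$ and compress the rest at random.

### Regular HDDs

By Fuglede (2005), an HDD is described by a finite measure $\mu$ on $[0,\infty)$, of mass $Z>0$, through

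$$\kappa(x,y)=\int\big|x^{\frac12+\mathrm i\lambda}-y^{\frac12+\mathrm i\lambda}\big|^2\,d\mu(\lambda).$$

We call the HDD *regular* if all moments of $\mu$ are finite. Squared Hellinger distance is regular, since its measure is a point mass. So are the Jensen-Shannon and symmetric $\chi^2$ divergences, whose measures have exponential tails (Vedaldi and Zisserman 2012). Total variation (TV), with $\kappa(x,y)=|x-y|$ and $Z=1$, is not regular and is treated separately. Put

$$\theta=\frac{2\beta}{\ell}\quad\text{(regular)},\qquad \theta=\frac{\gamma}{\gamma+\ell}\quad\text{(TV)} .$$

### Embedding HDDs into Hilbert Space

For a regular HDD, regard $H=L_2(\mu;\mathbb C)$ as a real Hilbert space. Let $\zeta$ be smooth, compactly supported in $(0,\infty)$, and equal to 1 on $[\rho_*,\rho^*]$. Define

$$F(x)=\sigma^{-1}\zeta(x)\,x^{\frac12+\mathrm i\lambda}\in H,\qquad u(f)=F\circ f\in L_2(I;H).$$

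By regularity, $F:\mathbb R\to H$ is infinitely differentiable with compact support.

For TV, let $u(f)$ be the function $(x,y)\mapsto\sigma^{-1}\mathbf 1\{y<f(x)\}$ in $L_2(I\times[0,\rho^*])$.

In both cases $\|u(f)\|$ is bounded uniformly in $f$. For $p,q\in\mathcal P$ we have $\|u(p)\|^2=Z/\sigma^2$ and $\|u(p)-u(q)\|^2=d^2(p,q)/\sigma^2$, so

$$K(p,q)=e^{-Z/\sigma^2}\exp\langle u(p),u(q)\rangle. \tag{1}$$

### Embedding RBF Kernels into Sequences

Let $u_1(f),u_2(f),\dots$ be the coordinates of $u(f)$ in a coarse-to-fine orthonormal basis, which is specified in the proof of Lemma 5. For each finitely supported multi-index $\alpha$, set

$$\Phi_\alpha(f)=e^{-Z/(2\sigma^2)}\prod_j\frac{u_j(f)^{\alpha_j}}{\sqrt{\alpha_j!}},\qquad w(\alpha)=\prod_j(j+1)^{\alpha_j}.$$

Listing the $\Phi_\alpha(f)$ in order of increasing $w(\alpha)$ gives a square-summable sequence $\Phi(f)$. By (1), $K(p,q)=\langle\Phi(p),\Phi(q)\rangle$ on $\mathcal P$. We write $P_m$ for the projection onto the first $m$ coordinates, and $P_m^\perp$ for its complement.

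### Finite Sample Estimates

Divide $I$ into $k_j=2^{j\ell}$ dyadic cubes, and let $V_j$ be the space of piecewise polynomials of degree less than $\beta$ on them. Let $\Pi_j$ be the $L_2$ projection onto $V_j$, and $p_j=\Pi_jp$. If $(\varphi_\nu)$ is the cubewise Legendre basis of $V_j$, a sample $\chi$ gives the unbiased estimate

$$\hat p_j=\sum_\nu\Big(\frac1{|\chi|}\sum_{X\in\chi}\varphi_\nu(X)\Big)\varphi_\nu$$

of $p_j$. Let $\operatorname{lev}(x)$ be the least $j\ge0$ with $k_j\ge x$.

The *plug-in estimate* is $\hat U_p=P_T\Phi(\hat p_j)$, with $j=\operatorname{lev}(n^{1/(1+2s)})$ and with $T$ polynomial in $n$ (see the appendix). We use it for TV.

For regular HDDs we use a *corrected estimate*. Let $k=k_J$ be the largest of the $k_j$ satisfying

$$k\le\min\big\{n^{2/(1+4s)},\ (n\sqrt D)^{1/(1+2s)}\big\}. \tag{2}$$

Let $\eta=\frac12\min(s,\frac12)$, and let $T$ be the least integer of the form $2^i-1$ with $T\ge k^{1+\eta}$. For $m\in\mathcal M=\{1,2,4,\dots,(T+1)/2\}$, let $Q_m$ project onto coordinates $m,\dots,2m-1$. To this block we assign two levels,

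$$a=\operatorname{lev}\big(\max\{\sqrt k,\ k\,m^{\eta-1/2}\}\big),\qquad b=\operatorname{lev}\big(\max\{\sqrt k,\ k^{3/4}m^{\eta-1/2}\}\big).$$

Split $\chi_p$ into four parts of size $\lfloor n/4\rfloor$. One part gives a pilot estimate $\tilde p$ at level $\operatorname{lev}(\sqrt k)$. The others give estimates $\hat p^{(r)}_j$ and residuals $\hat e^{(r)}_j=\hat p^{(r)}_j-\tilde p$, for $r=1,2,3$. Let $B_i=\Phi^{(i)}(\tilde p)/i!$ be the symmetric $i$-linear Taylor coefficient of $\Phi$ at the pilot. Define

$$
\begin{aligned}
\hat G_m&=B_2\big[2\hat e^{(1)}_J-\hat e^{(1)}_a,\ \hat e^{(2)}_a\big]+B_3\big[3\hat e^{(1)}_J-2\hat e^{(1)}_b,\ \hat e^{(2)}_b,\ \hat e^{(3)}_b\big],\\
\hat U_p&=P_T\big(\Phi(\tilde p)+B_1[\hat e^{(1)}_J]\big)+\sum_{m\in\mathcal M}Q_m\hat G_m .
\end{aligned}\tag{3}
$$

Later blocks receive coarser corrections. They can tolerate more bias, because they will be paired with small coordinates of $\Phi(q)$. The coarser resolution keeps the total noise in these larger blocks under control.

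### Reduction to $\mathbb R^D$

Let $D_1=\lfloor D/2\rfloor$ and $D_2=D-D_1$. Draw one random matrix $S$ with $D_2$ rows, shared by all sample sets. In the *hashed* version, each column independently has a single random sign in a uniformly chosen row. In the *Gaussian* version, the entries are independent $\mathcal N(0,1/D_2)$. The embedding is

$$z(\chi_p)=\big(P_{D_1}\hat U_p,\ \ S\,P_{D_1}^\perp\hat U_p\big)\in\mathbb R^D. \tag{4}$$

### Summary and Complexity

After drawing $S$, we do the following for each of the $N$ sample sets:

1. Compute the piecewise polynomial density estimates.
2. Evaluate $u_1,\dots,u_T$ and the directional derivatives needed in (3).
3. Form $\hat U_p$ and apply (4).

The first $T$ monomials involve only $u_1,\dots,u_T$, and each nonconstant one is a multiple of an earlier monomial times one coordinate. By the product rule, step 3 costs $O(T)$ per block. The hashed, corrected embedding thus takes $O((n+T)\log n)$ operations per set, plus the $O(T\log n)$ integrals of step 2. These integrals involve only known functions and can be computed to any precision without further data, so we treat them as exact. The number $T$ is always polynomial in $n$, and is $O(n)$ when $\beta\ge\ell/3$. The total cost is linear in $N$.

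## Theory

An *embedding* is any random map $z:I^n\to\mathbb R^D$ drawn independently of the data. Its error and the minimax error are

$$\mathcal E_z=\sup_{p,q\in\mathcal P}\Big(\mathbb E\big[(z(\chi_p)^{\mathsf T}z(\chi_q)-K(p,q))^2\big]\Big)^{1/2},\qquad \mathcal E(n,D)=\inf_z\mathcal E_z .$$

The two samples are independent, also when $p=q$, so $\mathcal E_z$ controls the off-diagonal entries of the Gram matrix. Throughout, $n\ge4$ and $D\ge2$. The positive constants $c,C$ depend only on $\beta,\ell,L,\rho_*,\rho^*,\sigma$ and $\mu$.

**Theorem 1.** *For a regular HDD and any $\beta>0$, let*

$$R(n,D)=n^{-1/2}+n^{-\frac{4\beta}{4\beta+\ell}}+\big(n\sqrt D\big)^{-\frac{2\beta}{2\beta+\ell}} .$$

*Then*

$$c\Big(R(n,D)+D^{-\frac12-\frac{2\beta}\ell}\Big)\le\mathcal E(n,D)\le C\Big(R(n,D)+D^{-\frac12-\frac{2\beta}\ell}e^{C\sqrt{\log D}}\Big).$$

*The embedding (4) with the corrected estimate attains the upper bound.*

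**Theorem 2.** *For TV and any $\beta>0$, with $\rho_*=0$ also allowed,*

$$c\Big(\frac{n^{-\frac{\beta}{2\beta+\ell}}}{\log n}+D^{-\frac12-\frac{\gamma}{\gamma+\ell}}\Big)\le\mathcal E(n,D)\le C\Big(n^{-\frac{\beta}{2\beta+\ell}}+D^{-\frac12-\frac{\gamma}{\gamma+\ell}}e^{C\sqrt{\log D}}\Big).$$

*The embedding (4) with the plug-in estimate attains the upper bound.*

The upper bounds need neither the periodicity assumed by Sutherland et al. nor their hypothesis that the density estimates are themselves smooth. The lower bounds use only periodic densities, so they also hold in the original setting. They remain true if the two samples are embedded by different maps.

As an example, take $\beta=\ell=2$. Ignoring subpolynomial factors, error $\varepsilon$ requires the following.

| Guarantee | Samples $n$ | Features $D$ |
|---|---|---|
| Sutherland et al. (2016) | $\varepsilon^{-6}$ | $\varepsilon^{-2}$ |
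| Theorem 1 (Jensen-Shannon, Hellinger) | $\varepsilon^{-2}$ | $\varepsilon^{-2/5}$ |
| Theorem 2 (TV) | $\varepsilon^{-3}$ | $\varepsilon^{-6/5}$ |

The mixed term matters for rough densities. When $\beta=\ell/4$ and $D=n^x$, it dominates for $2/5<x<1$. For any $\beta\le\ell/4$, order $n^{2\ell/(4\beta+\ell)}$ features are necessary and sufficient for the best sample rate.

Chebyshev's inequality turns these theorems into probability bounds. The original theorem has exponential tails in $D$, and the plug-in embedding keeps such tails while improving both exponents.

**Theorem 3.** *For a regular HDD or TV, use the plug-in estimate and Gaussian $S$. For all $p,q\in\mathcal P$ and $1\le x\le D$, with probability at least $1-4e^{-x}$,*

$$\big|z(\chi_p)^{\mathsf T}z(\chi_q)-K(p,q)\big|\le C\sqrt x\Big(n^{-\frac\beta{2\beta+\ell}}+D^{-\frac12-\theta}e^{C\sqrt{\log D}}\Big).$$

Finally, the sine and cosine features of Sutherland et al. have norm exactly 1. This alone prevents them from attaining the rate of Theorem 1 when $\beta<\ell/2$.

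**Proposition 4.** *For a regular HDD, every embedding with $\|z\|\le1$ has $\mathcal E_z\ge c\,n^{-2\beta/(2\beta+\ell)}$, whatever its dimension.*

All proofs are in the appendix.

## Discussion

We have found the optimal exponents of sample size and dimension for embeddings of the Jensen-Shannon, Hellinger and total variation kernels. For the first two, every term involving $n$ is sharp up to constants.

Two gaps remain: the factor $e^{C\sqrt{\log D}}$, and a logarithm in the TV sample rate. For the related problem of estimating an $L_1$ norm in white noise, polynomial approximation gains a logarithmic factor over plug-in estimation (Lepski, Nemirovski, and Spokoiny 1999; Han, Jiao, and Mukherjee 2020). We have not shown that an embedding can do the same. Our optimality statements concern mean square error, and exponential tails are proved only for the plug-in embedding. The construction assumes that $\beta$ is known, and we have not evaluated it empirically.

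## References

Abdullah, A.; Kumar, R.; McGregor, A.; Vassilvitskii, S.; and Venkatasubramanian, S. 2015. Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225.

Acharya, J.; Canonne, C.; and Tyagi, H. 2020. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Trans. Inf. Theory* 66.

Birgé, L., and Massart, P. 1995. Estimation of integral functionals of a density. *Ann. Statist.* 23.

Cai, T., and Low, M. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Cohen, A., and DeVore, R. 2016. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.* 36.

Cotter, A.; Keshet, J.; and Srebro, N. 2011. Explicit approximations of the Gaussian kernel. arXiv:1109.4603.

Dao, T.; De Sa, C.; and Ré, C. 2017. Gaussian quadrature for kernel features. *NIPS*.

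Fuglede, B. 2005. Spirals in Hilbert space: With an application in information theory. *Expo. Math.* 23.

Han, Y.; Jiao, J.; and Mukherjee, R. 2020. On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177.

Ingster, Y. 1987. Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* 31.

Kerkyacharian, G., and Picard, D. 1996. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

Krishnamurthy, A.; Kandasamy, K.; Póczos, B.; and Wasserman, L. 2014. Nonparametric estimation of Rényi divergence and friends. *ICML*.

Laurent, B. 1996. Efficient estimation of integral functionals of a density. *Ann. Statist.* 24.

Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Li, Y., and Zhang, G. 2026. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.

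Maji, S., and Berg, A. 2009. Max-margin additive classifiers for detection. *ICCV*.

Meyer, R.; Musco, C.; Musco, C.; and Woodruff, D. 2021. Hutch++: Optimal stochastic trace estimation. *SOSA*.

Oliva, J.; Neiswanger, W.; Póczos, B.; Schneider, J.; and Xing, E. 2014. Fast distribution to real regression. *AISTATS*.

Rahimi, A., and Recht, B. 2007. Random features for large-scale kernel machines. *NIPS*.

Robins, J.; Li, L.; Tchetgen, E.; and van der Vaart, A. 2008. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Sutherland, D. J.; Oliva, J. B.; Póczos, B.; and Schneider, J. 2016. Linear-time learning on distributions with approximate kernel embeddings. *AAAI*. arXiv:1509.07553.

Szabó, B.; Vuursteen, L.; and van Zanten, H. 2023. Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Ann. Statist.* 51.

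Vedaldi, A., and Zisserman, A. 2012. Efficient additive kernels via explicit feature maps. *IEEE TPAMI* 34.

Wang, Y.; Liu, X.; and Ding, Y. 2026. Scalable and adaptive distribution regression via random features. arXiv:2610.24892.

Weinberger, K.; Dasgupta, A.; Langford, J.; Smola, A.; and Attenberg, J. 2009. Feature hashing for large scale multitask learning. *ICML*.

## Appendices

### Proofs of the Upper Bounds

**Setup.** We write $\lesssim$ for inequality up to a constant $C$. Taylor's theorem on each cube, and the locality of the basis, give the standard facts

$$\dim V_j\asymp k_j,\qquad \|f-\Pi_jf\|_\infty\lesssim\|f\|_{C^\beta}k_j^{-s},\qquad \Big\|\sum_\nu c_\nu\varphi_\nu\Big\|_\infty\lesssim\sqrt{k_j}\,\max_\nu|c_\nu|. \tag{5}$$

Since $\langle g,\hat p_j\rangle$ is the sample mean of $\Pi_jg$ and $p\le\rho^*$, we also have

$$\operatorname{Cov}(\hat p_j)\preceq (C/n)\,\Pi_j . \tag{6}$$

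Up to a constant factor and an isometry, $\Phi(f)$ equals $\bigoplus_{i\ge0}u(f)^{\otimes i}/\sqrt{i!}$. As a function of $u$, this series has derivatives of every order, each bounded on bounded sets. In particular,

$$\|\Phi(f)-\Phi(g)\|\lesssim\|u(f)-u(g)\|. \tag{7}$$

For a regular HDD, $u^{(i)}(f)[g_1,\dots,g_i]=F^{(i)}(f)\,g_1\cdots g_i$. The chain rule and $\|g\|_2\le\|g\|_\infty$ therefore give, for every bounded $f$ and $1\le i\le4$,

$$\big\|\Phi^{(i)}(f)[g_1,\dots,g_i]\big\|\lesssim\|g_1\|_2\prod_{r\ge2}\|g_r\|_\infty . \tag{8}$$

By symmetry, any one of the arguments may carry the $L_2$ norm.

**Tail truncation error.** The following lemma covers both kinds of kernel.

**Lemma 5.** *There are a choice of basis and a constant $C_0$ such that, for all $p\in\mathcal P$ and $m\ge1$,*

$$\|P_m^\perp\Phi(p)\|^2\lesssim\tau(m):=m^{-\theta}e^{C_0\sqrt{\log m}} .$$

*Proof.* We first build nested finite-dimensional spaces $Y_j$ that approximate $u(p)$.

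In the regular case, let $(0,x_0)$ contain the support of $F$, and expand $F(x)=\sum_{r\ge1}F_r\sin(\pi rx/x_0)$ on $[0,x_0]$. The odd periodic extension of $F$ is smooth, so $\|F_r\|$ decays faster than any power of $r$. Let

$$Y_j=\sum_{r^2\le k_j}V_{\operatorname{lev}(k_j/r^2)}\otimes F_r ,$$

which has dimension $O(k_j)$. Since $\|\sin(\pi rp/x_0)\|_{C^\beta}\lesssim r^{\lceil\beta\rceil}$, (5) gives

$$\operatorname{dist}(u(p),Y_j)\lesssim\sum_{r^2\le k_j}\|F_r\|\,r^{\lceil\beta\rceil}(k_j/r^2)^{-s}+\sum_{r^2>k_j}\|F_r\|\lesssim k_j^{-s}.$$

For TV, let $Y_j$ consist of the functions constant on dyadic boxes of side $2^{-j}$ in $x$ and height $\rho^*2^{-\lceil j\gamma\rceil}$ in $y$. Its dimension is $O(2^{j(\ell+\gamma)})$. The graph of $p$ meets $O(1)$ boxes in each column, so $\operatorname{dist}(u(p),Y_j)^2\lesssim2^{-j\gamma}$.

In both cases the closure of $\bigcup_jY_j$ contains every $u(f)$. Choose an orthonormal basis of $Y_0$, extend it to $Y_1$, and so on. Then $\sum_{j>m}u_j(p)^2\lesssim m^{-\theta}$.

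Now let $0<t\le\min(\theta,1)$. Summing over dyadic ranges of $j$ gives $\sum_j(j+1)^{\theta-t}u_j(p)^2\le C/t$. Hence

$$\sum_\alpha w(\alpha)^{\theta-t}\Phi_\alpha(p)^2\le\exp\Big(\sum_j(j+1)^{\theta-t}u_j(p)^2\Big)\le e^{C/t}.$$

We count multi-indices by Rankin's trick:

$$\sum_\alpha w(\alpha)^{-1-t}=\prod_{j\ge1}\big(1-(j+1)^{-1-t}\big)^{-1}\le e^{2/t}.$$

The $m$th smallest weight is therefore at least $m^{1-t}e^{-2/t}$. Combining the two bounds gives $\|P_m^\perp\Phi(p)\|^2\le m^{-\theta+(1+\theta)t}e^{C/t}$. Take $t=\min\{\theta,1,(\log m)^{-1/2}\}$. ∎

**Decomposition.** From here until the paragraph on plug-in estimates, the HDD is regular and $\hat U_p$ is given by (3). Condition (2) says that

$$\frac{\sqrt k}{n}\le k^{-2s},\qquad \frac{k}{n\sqrt D}\le k^{-2s}. \tag{9}$$

Also $T\asymp k^{1+\eta}$ and $\operatorname{lev}(\sqrt k)\le b\le a\le J$. Let $\bar U_p=\mathbb E[\hat U_p\mid\tilde p]$. We bound the successive differences in the chain

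$$K(p,q),\quad\langle P_T\Phi(p_J),P_T\Phi(q_J)\rangle,\quad\langle\bar U_p,\bar U_q\rangle,\quad\langle\hat U_p,\hat U_q\rangle,\quad z(\chi_p)^{\mathsf T}z(\chi_q).$$

**Smoothing error.** The function $g(x,y)=\langle F(x),F(y)\rangle$ is smooth with compact support. By Taylor's theorem and (5),

$$\int\big(g(p_J,q_J)-g(p,q)\big)=\int\partial_1g(p,q)\,(p_J-p)+\int\partial_2g(p,q)\,(q_J-q)+O(k^{-2s}).$$

The function $\partial_1g(p,q)$ has bounded $C^\beta$ norm, so it lies within $O(k^{-s})$ of $V_J$. The difference $p_J-p$ is orthogonal to $V_J$ and is $O(k^{-s})$. Thus the first integral on the right is $O(k^{-2s})$, and likewise the second. By (1),

$$|\langle\Phi(p_J),\Phi(q_J)\rangle-K(p,q)|\lesssim k^{-2s}.$$

Next, $\|\Phi(p_J)-\Phi(p)\|\lesssim k^{-s}$ by (8), and $\tau(T)\lesssim T^{-2s/(1+\eta)}\le k^{-2s}$. Hence $\|P_T^\perp\Phi(p_J)\|\lesssim k^{-s}$, and we obtain

$$\|P_T\Phi(p_J)-\Phi(p)\|\lesssim k^{-s},\qquad|\langle P_T\Phi(p_J),P_T\Phi(q_J)\rangle-K(p,q)|\lesssim k^{-2s}. \tag{10}$$

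For $m\in\mathcal M$ we have $m^{1-\eta}\lesssim k$. Lemma 5 therefore also gives

$$\|Q_m\Phi(p_J)\|\lesssim m^{-s(1-\eta)}. \tag{11}$$

**Pilot error.** Let $\Lambda_p=1+k^{s/2}\|\tilde p-p\|_\infty$. The pilot has $O(\sqrt k)$ coefficients. Each is a mean of terms with variance $O(1)$ and size $O(k^{1/4})$. For $x>0$ put $y=x+\log(Ck)$. Bernstein's inequality, a union bound, (5) and (9) show that with probability at least $1-e^{-x}$,

$$\|\tilde p-\mathbb E\tilde p\|_\infty\lesssim\sqrt{y\sqrt k/n}+y\sqrt k/n\lesssim y\,k^{-s}.$$

The bias of the pilot is $O(k^{-s/2})$, so $\Lambda_p\lesssim1+x$ on this event. Thus every moment of $\Lambda_p$ is bounded by a constant.

We now condition on both pilots, and write $\lesssim_\Lambda$ for inequality up to a constant times a fixed power of $\Lambda_p\Lambda_q$. Such factors become constants when we finally average over the pilots. For $j\ge\operatorname{lev}(\sqrt k)$, the residual $e_j=p_j-\tilde p$ satisfies

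$$\|e_j\|_\infty\lesssim_\Lambda k^{-s/2}. \tag{12}$$

**Bias of the corrections.** The three remaining parts of the sample are independent. So $\bar U_p$ is obtained from (3) by replacing each $\hat e^{(r)}_j$ with $e_j$. Symmetry and multilinearity give

$$
\begin{aligned}
B_2[e_J,e_J]-B_2[2e_J-e_a,e_a]&=B_2[p_J-p_a,\ p_J-p_a],\\
B_3[e_J,e_J,e_J]-B_3[3e_J-2e_b,e_b,e_b]&=B_3[p_J-p_b,\ p_J-p_b,\ e_J+2e_b].
\end{aligned}
$$

By (8), the third-order Taylor expansion of $\Phi(p_J)$ about $\tilde p$ has remainder $O(\|e_J\|_\infty^4)$. Using (8), (12) and the definitions of $a$ and $b$, we get

$$\|Q_m(\bar U_p-\Phi(p_J))\|\lesssim_\Lambda k_a^{-2s}+k_b^{-2s}k^{-s/2}+k^{-2s}\lesssim k^{-2s}m^{s(1-2\eta)}. \tag{13}$$

Since $(1+\eta)(2-3\eta)\le2$ and $m\lesssim k^{1+\eta}$, the right side is $O(m^{-s(1-\eta)})$. Together with (11), this gives

$$\|Q_m\bar U_p\|\lesssim_\Lambda m^{-s(1-\eta)}. \tag{14}$$

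Pairing (13) with (11) and (14), block by block, yields

$$|\langle\bar U_p,\bar U_q\rangle-\langle P_T\Phi(p_J),P_T\Phi(q_J)\rangle|\lesssim_\Lambda k^{-2s}\sum_{m\in\mathcal M}m^{-s\eta}\lesssim k^{-2s}. \tag{15}$$

Summing the squares of (13) also gives

$$\|\bar U_p-P_T\Phi(p_J)\|^2\lesssim_\Lambda k^{-4s}T^{2s(1-2\eta)}\lesssim k^{-2s}. \tag{16}$$

**Variance of the corrections.** Write $W_p=\hat U_p-\bar U_p=\xi+\sum_m\xi_m$, where

$$\xi=P_TB_1[\hat p^{(1)}_J-p_J],\qquad \xi_m=Q_m(\hat G_m-\mathbb E\hat G_m).$$

By (6) and (8), $\operatorname{Cov}(\xi)$ has norm $O(1/n)$ and rank $O(k)$. We claim that

$$\|\operatorname{Cov}(\xi_m)\|\lesssim_\Lambda v_m:=\frac{k^{-s}}n+\frac{k\,m^{\eta-1/2}}{n^2}. \tag{17}$$

To prove this, pair $B_i$ with a unit vector, for $i\in\{2,3\}$. This gives a scalar multilinear form $\Gamma$ obeying (8). Its arguments in (3) are independent. Each is a mean of sup norm $\lesssim_\Lambda k^{-s/2}$ plus a centered noise with covariance at most $(C/n)\Pi_j$. Here $j=J$ for the first argument. For the others $j=j'$, where $j'=a$ if $i=2$ and $j'=b$ if $i=3$.

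Expand $\Gamma$, and consider the term with noise in a nonempty set $A$ of positions. Applying the covariance bound one position at a time, its second moment is at most

$$(C/n)^{|A|}\sum_{(\nu_r)_{r\in A}}\Gamma\big(\varphi_{\nu_r}\text{ in positions }r\in A,\ \text{means elsewhere}\big)^2 .$$

Let $r_0=\min A$. For every other $r\in A$, the sum over $\nu_r$ equals the expectation obtained by inserting $\sum_\nu\pm\varphi_\nu$, with independent random signs, in position $r$. Since $r\ne1$, this function has sup norm $O(\sqrt{k_{j'}})$ by (5). The remaining sum over $\nu_{r_0}$ is at most the squared norm of a linear functional on $L_2$, which (8) bounds. Summing over $A$,

$$\operatorname{Var}\Gamma\lesssim_\Lambda\frac1n\Big(k^{-s}+\frac{k_{j'}}n\Big)^{i-1}.$$

By (9), which also implies $\sqrt k\le n$,

$$\frac{k_a}n\lesssim k^{-2s}+\frac{k\,m^{\eta-1/2}}n,\qquad \frac{k_b^2}{n^2}\lesssim k^{-4s}+\frac{k^{3/2}m^{2\eta-1}}{n^2}\le k^{-4s}+\frac{k\,m^{\eta-1/2}}n .$$

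This proves (17).

Summing geometric series, and using (9) with $\eta\le\min(s/2,1/4)$, we find

$$
\begin{aligned}
\sum_m\sqrt m\,v_m&\lesssim\frac{\sqrt k}n\big(k^{\eta-s}+k^{2\eta-2s}\big)\lesssim\frac{\sqrt k}n\,k^{-s/2},\\
\sum_m m\,v_m&\lesssim\frac kn\big(k^{\eta-s}+k^{2\eta-2s}\big)\lesssim\frac kn .
\end{aligned}
$$

Let $\Sigma_p=\operatorname{Cov}(W_p)$. Cauchy-Schwarz gives

$$\Sigma_p\preceq2\operatorname{Cov}(\xi)+2|\mathcal M|\sum_m\operatorname{Cov}(\xi_m),$$

where $|\mathcal M|\lesssim\log(2k)$ and $\operatorname{Cov}(\xi_m)$ has rank at most $m$. The factor $k^{-s/2}$ absorbs the logarithm in the Hilbert-Schmidt norm. No logarithm arises in the trace, because the $\xi_m$ lie in orthogonal blocks. Thus

$$\|\Sigma_p\|_{\mathrm{HS}}\lesssim_\Lambda\sqrt k/n,\qquad\operatorname{tr}\Sigma_p\lesssim_\Lambda k/n. \tag{18}$$

Now $\langle\hat U_p,\hat U_q\rangle-\langle\bar U_p,\bar U_q\rangle=\langle W_p,\bar U_q\rangle+\langle\bar U_p,W_q\rangle+\langle W_p,W_q\rangle$. By (14) and (17), each of the first two terms has root mean square

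$$\lesssim_\Lambda n^{-1/2}+\sum_m\sqrt{v_m}\,m^{-s(1-\eta)}\lesssim n^{-1/2}+\sqrt k/n .$$

The third has mean square $\operatorname{tr}(\Sigma_p\Sigma_q)\le\|\Sigma_p\|_{\mathrm{HS}}\|\Sigma_q\|_{\mathrm{HS}}\lesssim_\Lambda k/n^2$.

Combine these bounds with (9), (10), (15), (16) and (18), and average over the pilots. The result is

$$\Big(\mathbb E\big(\langle\hat U_p,\hat U_q\rangle-K(p,q)\big)^2\Big)^{1/2}\lesssim n^{-1/2}+k^{-2s},\qquad\mathbb E\|\hat U_p-\Phi(p)\|^2\lesssim k^{-2s}+\frac kn . \tag{19}$$

**Sketching error.** For either version of $S$ and fixed vectors $v,v'$, expanding the square shows that $\langle Sv,Sv'\rangle$ has mean $\langle v,v'\rangle$ and variance at most $2\|v\|^2\|v'\|^2/D_2$. Since $S$ and the two samples are independent,

$$\mathbb E\big(z(\chi_p)^{\mathsf T}z(\chi_q)-\langle\hat U_p,\hat U_q\rangle\big)^2\le\frac4D\ \mathbb E\|P_{D_1}^\perp\hat U_p\|^2\ \mathbb E\|P_{D_1}^\perp\hat U_q\|^2. \tag{20}$$

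**Final bound.** Lemma 5 and (19) give $\mathbb E\|P_{D_1}^\perp\hat U_p\|^2\lesssim\tau(D)+k^{-2s}+k/n$. By (19), (20) and (9),

$$\mathcal E_z\lesssim n^{-1/2}+k^{-2s}+\frac{k}{n\sqrt D}+\frac{\tau(D)}{\sqrt D}\lesssim n^{-1/2}+k^{-2s}+\frac{\tau(D)}{\sqrt D}.$$

Maximality of $k$ in (2) gives $k^{-2s}\lesssim n^{-4s/(1+4s)}+(n\sqrt D)^{-2s/(1+2s)}$. This proves the upper bound of Theorem 1. ∎

**Plug-in estimates.** Now let the HDD be regular or TV. Put $r_n=n^{-s/(1+2s)}$, take $T$ least with $\tau(T)\le r_n$, and let $\Delta_p=\|\hat p_j-p\|_2$.

By (5) and (6), $\mathbb E\Delta_p^2\lesssim r_n^2$. Changing one observation changes $\Delta_p$ by $O(\sqrt{k_j}/n)$. McDiarmid's inequality therefore gives $\Delta_p\lesssim r_n\sqrt x$ with probability at least $1-e^{-x}$, for $x\ge1$.

For both kinds of kernel, $\langle u(f),u(g)\rangle$ is Lipschitz in each argument in $L_2$, and $\|u(f)-u(g)\|^2\lesssim\|f-g\|_2$. In the regular case this holds because $F$ is bounded and Lipschitz. For TV, the two quantities are $\sigma^{-2}\int\min(\bar f,\bar g)$ and $\sigma^{-2}\|\bar f-\bar g\|_1$, where the bar denotes clipping to $[0,\rho^*]$.

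Hence (7) and Lemma 5 give $\|P_m^\perp\Phi(\hat p_j)\|^2\lesssim\tau(m)+\Delta_p$ for every $m$. Using this at $m=T$ and at $m=D_1$,

$$|\langle\hat U_p,\hat U_q\rangle-K(p,q)|\lesssim r_n+\Delta_p+\Delta_q,\qquad\|P_{D_1}^\perp\hat U_p\|^2\lesssim\tau(D)+\Delta_p .$$

Together with (20), this proves the upper bound of Theorem 2. The TV argument never used $\rho_*>0$.

For Gaussian $S$, $\langle Sv,Sv'\rangle$ is a mean of $D_2$ independent products of two Gaussian variables. By Bernstein's inequality, for $x\le D$ its error is $O(\|v\|\|v'\|\sqrt{x/D})$ with probability at least $1-2e^{-x}$. On the intersection of this event with the two McDiarmid events, the total error is

$$\lesssim r_n\sqrt x+\sqrt{x/D}\,\big(\tau(D)+r_n\sqrt x\big)\lesssim\sqrt x\,\big(r_n+\tau(D)/\sqrt D\big).$$

This proves Theorem 3. ∎

### Proofs of the Lower Bounds

**Setup.** Fix an embedding with $\mathcal E_z<\infty$, and let $f(\chi,\chi')=z(\chi)^{\mathsf T}z(\chi')$. It suffices to bound $\mathcal E_z$ below by each term separately.

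Let $\pi$ be a finitely supported prior on $\mathcal P$, and let $\mathsf M$ be the marginal law of a sample. For almost every draw of $z$, $f$ is the kernel of a Hilbert-Schmidt operator on $L_2(\mathsf M)$. Its rank is at most $D$, because its sections lie in the span of the coordinates of $z$. The matrix $\mathbb E[f\mid p,q,z]$ is obtained by pairing this operator with likelihood ratios, so it too has rank at most $D$. Jensen's inequality and the Eckart-Young theorem give the following:

$$\text{if }K\text{ has }m\ge2D\text{ eigenvalues}\ \ge t\ \text{on }L_2(\pi),\text{ then }\ \mathcal E_z\ge t\sqrt{m/2}. \tag{21}$$

Fix $\psi\in C_c^\infty((0,1)^\ell)$ with $\int\psi=0$ and $\|\psi\|_\infty=1$. From now on, $k$ is any $\ell$th power of a positive integer. Split $I$ into $k$ equal cubes, let $\psi_j$ be $\psi$ transported to the $j$th cube, and set

$$p_\epsilon=1+\delta\sum_{j=1}^k\epsilon_j\psi_j,\qquad\delta=c_1k^{-s},\qquad\epsilon\in[-1,1]^k .$$

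For a sufficiently small constant $c_1$, all $p_\epsilon$ lie in $\mathcal P$ and take values in $[\frac12,\frac32]$. For sign vectors $\epsilon,\epsilon'$,

$$K(p_\epsilon,p_{\epsilon'})=\exp\Big(-\frac\vartheta k\,\#\{j:\epsilon_j\ne\epsilon_j'\}\Big)=\prod_j(c_++c_-\epsilon_j\epsilon_j'), \tag{22}$$

where

$$c_\pm=\tfrac12\big(1\pm e^{-\vartheta/k}\big),\qquad \vartheta=\frac1{2\sigma^2}\int_I\kappa(1+\delta\psi,1-\delta\psi).$$

For a regular HDD, $Z(\sqrt x-\sqrt y)^2\le\kappa(x,y)\lesssim(x-y)^2$ on $[\frac12,\frac32]^2$, so $\vartheta\asymp\delta^2$. For TV, $\vartheta\asymp\delta$. We take $c_1$ small enough that $\vartheta\le1$. Under uniform signs, each coordinate $\epsilon_j$ is an eigenfunction of (22), with eigenvalue $c_+^{k-1}c_-\gtrsim\vartheta/k$.

**The parametric term.** The function $t\mapsto K(1+t\psi,1)$ equals 1 at $t=0$ and is strictly smaller at $t=c_1$. Divide $[0,c_1]$ into $\lceil\sqrt n\rceil$ equal steps. Across some step the function changes by $\gtrsim n^{-1/2}$. The two sample laws at the ends of that step have Kullback-Leibler divergence at most $2c_1^2$. Le Cam's two-point bound gives $\mathcal E_z\gtrsim n^{-1/2}$, for both kinds of kernel.

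**The dimension term for regular HDDs.** Apply (21) to uniform signs, with $k$ least such that $k\ge2D$. This gives $\mathcal E_z\gtrsim\vartheta/\sqrt k\asymp D^{-1/2-2s}$.

**The mixed and nonparametric terms.** Keep the uniform prior on signs. The likelihood factorizes over the cubes, so the posterior is a product measure, with means $h_j(\chi)=\mathbb E[\epsilon_j\mid\chi]$. The density of $\chi$ given $\epsilon$, relative to $\mathsf M$, is therefore

$$\prod_j(1+\epsilon_jh_j)=\sum_{A\subseteq\{1,\dots,k\}}\epsilon_Ah_A,$$

where $\epsilon_A$ and $h_A$ denote products over $j\in A$.

Since $\int\psi=0$, the cube labels of the observations are independent of $\epsilon$. Given the labels, the $h_j$ are independent and centered. Hence the $h_A$ are orthogonal in $L_2(\mathsf M)$. Suppose cube $j$ contains $n_j$ points, and let $L_\pm$ be their joint densities under the two signs. Then

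$$\mathbb E[h_j^2\mid\text{labels}]=\int\frac{(L_+-L_-)^2}{2(L_++L_-)}\le\int\big(\sqrt{L_+}-\sqrt{L_-}\big)^2=2-2\Big(\int_I\sqrt{1-\delta^2\psi^2}\Big)^{n_j}\le2n_j\delta^2 .$$

Multinomial counts satisfy $\mathbb E\prod_{j\in A}n_j\le(n/k)^{|A|}$. Consequently

$$\|h_A\|^2\le\varrho^{|A|},\qquad\varrho=2n\delta^2/k=2c_1^2\,n\,k^{-1-2s}. \tag{23}$$

We compare two experiments. Under $\mathbb E_=$, both samples come from one random $p_\epsilon$. Under $\mathbb E_\times$, they come from independent draws of the prior. The first joint law has density $\sum_Ah_A(\chi)h_A(\chi')$ relative to the second.

In the first experiment $K=1$. In the second, let $\bar K=\mathbb E_\times K$. By (22), $1-\bar K\ge\vartheta/4$ and $|K-\bar K|\le\vartheta$. For a fixed draw of $z$,

$$\mathbb E_=f-\mathbb E_\times f=\sum_{A\ne\emptyset}\big\langle h_A,(f-\bar K)h_A\big\rangle, \tag{24}$$

where $f-\bar K$ acts as an integral operator of rank at most $D+1$.

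Suppose $\varrho\le1$. By orthogonality and (23), the sum in (24) is at most $\varrho$ times the trace norm of $f-\bar K$. It is therefore at most $\varrho\sqrt{D+1}\,\|f-\bar K\|_{\mathrm{HS}}$. By Cauchy-Schwarz it is also at most

$$\Big(\sum_{A\ne\emptyset}\|h_A\|^4\Big)^{1/2}\|f-\bar K\|_{\mathrm{HS}}\le\big(e^{k\varrho^2}-1\big)^{1/2}\|f-\bar K\|_{\mathrm{HS}} .$$

The average of $\|f-\bar K\|_{\mathrm{HS}}$ over $z$ is at most $\mathcal E_z+\vartheta$. Averaging (24) over $z$ thus gives

$$\frac\vartheta4-2\mathcal E_z\le\min\Big\{\varrho\sqrt{D+1},\ \big(e^{k\varrho^2}-1\big)^{1/2}\Big\}\,(\mathcal E_z+\vartheta).$$

For small $c_1$, we have $\varrho\le1$ and the minimum is at most $1/8$ whenever $k\ge(n\sqrt D)^{1/(1+2s)}$ or $k\ge n^{2/(1+4s)}$. In either case $\mathcal E_z\ge\vartheta/17\gtrsim k^{-2s}$. Taking the least admissible $k$ in each case gives

$$\mathcal E_z\gtrsim(n\sqrt D)^{-2s/(1+2s)},\qquad\mathcal E_z\gtrsim n^{-4s/(1+4s)} .$$

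This completes the proof of Theorem 1. ∎

**Features of norm at most one.** Take $k$ least with $k\ge n^{1/(1+2s)}$, so that $\varrho\le1/2$. Fix a draw of $z$ with $\|z\|\le1$. Then $\mathbb E_\times f=\|\mathbb E_{\mathsf M}z\|^2$. By (24), (23) and Bessel's inequality,

$$\mathbb E_=f-\mathbb E_\times f=\sum_{A\ne\emptyset}\|\mathbb E_{\mathsf M}[z\,h_A]\|^2\le\varrho\,\big(\mathbb E_{\mathsf M}\|z\|^2-\|\mathbb E_{\mathsf M}z\|^2\big)\le\tfrac12(1-\mathbb E_\times f).$$

Thus $1-\mathbb E_=f\ge\frac12(1-\mathbb E_\times f)$. Averaging over $z$ gives $\mathcal E_z\ge\frac12(\vartheta/4-\mathcal E_z)$. Hence $\mathcal E_z\ge\vartheta/12\gtrsim n^{-2s/(1+2s)}$, which proves Proposition 4. ∎

**The sample term for TV.** We use Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem on polynomial approximation of $|x|$. Together they state that, for every even $M\ge2$, there are two probability measures on $[-1,1]$ whose first $M$ moments agree and whose first absolute moments differ by at least $c/M$.

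Take $M=2\lceil\log n\rceil$ and $k$ least with $k\ge n^{1/(1+2s)}$, so that $n\delta^2/k\le1$. Let $q=1$, and draw the $\epsilon_j$ independently from one of the two measures. Then

$$K(p_\epsilon,1)=\exp\Big(-\frac{\delta\|\psi\|_1}{2\sigma^2}\cdot\frac1k\sum_j|\epsilon_j|\Big).$$

The average of the $|\epsilon_j|$ has standard deviation at most $k^{-1/2}=o(1/M)$. So with probability tending to one, the kernel values under the two priors lie in two fixed intervals at distance $\gtrsim\delta/M$.

Condition on the cube labels, and expand the likelihood in cube $j$ in products of the values $\psi_j(X)$. These products are orthogonal under the uniform law, and the terms of degree at most $M$ agree under the two priors. The two mixture densities in that cube are therefore at squared $L_2$ distance at most $4\sum_{r>M}\binom{n_j}r\delta^{2r}$.

Since $\mathbb E\binom{n_j}r\le(n/k)^r/r!$, the total variation distance between the two laws of the whole sample is at most

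$$k\Big(\sum_{r>M}\frac1{r!}\Big)^{1/2}=o(1).$$

An estimator with error $o(\delta/M)$ would distinguish the priors, so $\mathcal E_z\gtrsim\delta/M\asymp n^{-s/(1+2s)}/\log n$ for large $n$. The parametric bound covers the remaining values of $n$.

**The dimension term for TV.** Let $I'=[\frac14,\frac34]^\ell$. Choose mean-zero functions $g_0,\dots,g_\ell\in C_c^\infty((0,1)^\ell)$ such that $g_0=1$ and $g_i(x)=x_i-\frac12$ on $I'$.

*Case $\beta\le1$.* Build $p_\epsilon$ as before, but on $k$ cubes partitioning $I'$. Formula (22) still holds, with $\vartheta\asymp\delta$. Let $R=\lceil k^s\rceil$, and take the uniform prior on

$$p_{r,\epsilon}=p_\epsilon+3r\delta g_0,\qquad r\in\{1,\dots,R\},\quad\epsilon\in\{\pm1\}^k .$$

These densities lie in $\mathcal P$ for small $c_1$, since $R\delta\le2c_1$.

For $r\ne r'$, the difference $p_{r,\epsilon}-p_{r',\epsilon'}$ has constant sign on $I'$. The bumps have mean zero, so its $L_1$ norm does not depend on $\epsilon$ or $\epsilon'$. Hence the $m=Rk$ functions $\mathbf 1\{r=r_0\}\,\epsilon_j$ are orthogonal eigenfunctions of $K$, with eigenvalue $c_+^{k-1}c_-/R\gtrsim\delta/m$.

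Take $k$ least with $m\ge2D$. Then $k^{1+s}\asymp m\asymp D$, and (21) gives

$$\mathcal E_z\gtrsim\delta/\sqrt m\asymp D^{-\frac12-\frac{\beta}{\beta+\ell}} .$$

*Case $\beta>1$.* For an integer $R$ put $h=c_1/R$, and take the uniform prior on the $m=R^{\ell+1}$ densities

$$p_v=1+h\sum_{i=0}^\ell v_ig_i\in\mathcal P,\qquad v\in\{1,\dots,R\}^{\ell+1}.$$

By (1) and the Schur product theorem, the Gram matrix of $K$ dominates $e^{-1/\sigma^2}$ times the Gram matrix of the vectors $u(p_v)$.

Let real coefficients $c_v$ satisfy $\sum_vc_v=0$, and put $\Psi(t)=\sum_vc_ve^{\mathrm i\,v\cdot t}$ for $t\in\mathbb R^{\ell+1}$. Plancherel's identity in the variable $y$ gives

$$\sigma^2\Big\|\sum_vc_vu(p_v)\Big\|^2\ge\frac1{2\pi}\int_{I'}\int_{\mathbb R}\Big|\sum_vc_ve^{\mathrm i\omega p_v(x)}\Big|^2\frac{d\omega}{\omega^2}\,dx .$$

Substitute $t_0=\omega h$ and $t_i=t_0(x_i-\frac12)$, and restrict to $t_0\in[4\pi,6\pi]$. The integrand becomes $h\,t_0^{-2-\ell}|\Psi(t)|^2$. The domain contains the full period $[4\pi,6\pi]\times[-\pi,\pi]^\ell$ of $\Psi$. By Parseval's identity, the right side is $\gtrsim h\sum_vc_v^2$.

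Thus $K$ has at least $m-1$ eigenvalues $\gtrsim h/m$ on $L_2(\pi)$. Take $R$ least with $m-1\ge2D$. Then (21) gives

$$\mathcal E_z\gtrsim h/\sqrt m\asymp D^{-\frac12-\frac1{1+\ell}} .$$

This completes the proof of Theorem 2. ∎
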